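\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the value of fast switching in time-varying actuator placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study actuator scheduling in continuous time for a controllable linear time-invariant system with $n$ states and $m$ actuators, under a budget on the total actuation time. Optimal schedules can switch arbitrarily often, and we ask what this buys. For $0<\epsilon\le1$, we show that some feasible schedule $w$ with $O(mn/\epsilon^3)$ activation intervals, aligned with a uniform clock, has a Gramian satisfying $\Tr(W(w)^{-1}W(v))\le(1+\epsilon)n$ for every feasible schedule $v$. The bound does not depend on the system matrices, the horizon or the budget. We deduce an exact formula for the limit, as $N\to\infty$, of the worst-case gain of unrestricted switching over $N$ activation intervals. It holds for every continuous monotone objective that is homogeneous of degree one in the Gramian. The gain is $n$ for the trace and for the average and worst-case control energies. It is $1$ if and only if the objective is a multiple of $\det^{1/n}$.
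\end{abstract}

\maketitle

\section{Introduction}

\subsection{Switching in time-varying actuator placement}
An actuator schedule specifies which inputs of a system are available at which times. When the system oscillates, the best schedule may turn an actuator on and off once per oscillation, which the hardware may not allow. We would like to know how much performance depends on doing so.

Formally, consider
\[ \dot x(t)=Ax(t)+B\diag(v(t))u(t),\qquad 0\le t\le T, \]
where $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ has columns $b_1,\dots,b_m$. Throughout the paper, the pair $(A,B)$ is controllable. Given a budget $\alpha\in(0,mT]$, a \emph{schedule} is a measurable function $v:[0,T]\to\{0,1\}^m$ with
\[ \sum_{i=1}^m\int_0^T v_i(t)\,dt\le\alpha . \]
A \emph{relaxed schedule} obeys the same budget but takes values in $[0,1]^m$. The controllability Gramian is\footnote{Time is reversed here, as in \cite{Ols}. For relaxed schedules, \cite{Ols} has $v_i^2$ in place of $v_i$. This gives a smaller matrix, so our upper bounds also cover that convention.}
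\begin{equation}\label{eq:gram}
W(v)=\sum_{i=1}^m\int v_i(t)\,e^{At}b_ib_i^\top e^{A^\top t}\,dt .
\end{equation}
A schedule has \emph{at most $N$ bursts} if each set $\{t:v_i(t)=1\}$ is a union of $N_i$ intervals, with $\sum_iN_i\le N$. If $T/\delta$ is an integer, a schedule or relaxed schedule is \emph{$\delta$-clocked} if it is constant on each interval $[j\delta,(j+1)\delta)$.

For a fixed system, a sufficiently fast clock approximates any Gramian. Our question concerns guarantees that hold for all systems: \emph{how much is lost when the number of bursts has to be bounded independently of $A$, $B$, $T$ and $\alpha$?}

\subsection{Previous work}
Our starting point is the following result of Olshevsky, which sharpens earlier work of Ikeda and Kashima \cite{IK}. Let $f_i(t)=\|e^{At}b_i\|^2$, and let $F^*$ be the nonincreasing rearrangement on $[0,mT]$ of the concatenation of $f_1,\dots,f_m$.

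\begin{theorem}[\cite{Ols}]\label{thm:ols}
Suppose $B$ has no zero column and $\alpha<mT$. The maximum of $\Tr W(v)$ is $\int_0^\alpha F^*(t)\,dt$. Up to null sets, every maximizer has $v_i=1$ where $f_i>F^*(\alpha)$ and $v_i=0$ where $f_i<F^*(\alpha)$.
\end{theorem}

It is remarked in \cite{Ols} that, by analyticity, some maximizer switches finitely often. This gives no uniform bound, and Section \ref{sec:ex} shows that none exists. Switching counts that grow with the horizon are also familiar from time-optimal control of oscillatory systems \cite{DOM}.

In mixed-integer optimal control, relaxed controls are rounded on a grid \cite{SBD}, possibly under dwell-time constraints \cite{ZRS}. The resulting trajectory errors involve constants that depend on the dynamics. In discrete time, Siami, Olshevsky and Jadbabaie \cite{SOJ} obtain sparse schedules by spectral sparsification, and general rounding theorems for sums of rank-one matrices are proved in \cite{ALSW,LZ}. These methods select among given time slots. They do not compare a coarse set of slots with schedules that switch inside the slots, which is the comparison needed here.

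We borrow several ideas. From optimal design we take the fact that the maximizer $M$ of the determinant over a convex set of positive semidefinite matrices satisfies $\Tr(M^{-1}X)\le n$ on that set \cite{KW}, and the practice of averaging a design over its symmetries \cite{Puk}. From the theory of exponential sums we take the use of shift invariance to bound point values \cite{BE}, and the product construction behind the endpoint inequalities of Hal\'asz, K\'os and Denisov (see \cite{Erd}).

\subsection{Our contribution and the remainder of this paper}
We show that the inequality $\Tr(M^{-1}X)\le n$ survives, up to a factor $1+\epsilon$, when $M$ must come from a clocked schedule and $X$ may come from any schedule. The required clock period does not depend on $A$ or $B$, so one tick may contain arbitrarily many oscillations.

This determines the worst-case value of fast switching for every continuous, monotone objective that is homogeneous of degree one. With a large but bounded number of bursts, one can lose a factor of $n$ in the trace or in the control energy, and no more. In the determinant, which measures the volume of the reachable set, the loss can be made arbitrarily small. This property characterizes the determinant.

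Section \ref{sec:statement} states the results and gives an example. Section \ref{sec:proof} contains the proofs. Three auxiliary facts, which are standard or close to known results, are proved in the appendix.

\section{Statement of the main results}\label{sec:statement}

\subsection{The gain from fast switching}
We write $\preceq$ for the semidefinite order.

\begin{definition}
A \emph{criterion} is a continuous function $\Phi$ on the positive semidefinite $n\times n$ matrices such that $\Phi(I)>0$, $\Phi(cX)=c\Phi(X)$ for $c\ge0$, and $\Phi(X)\le\Phi(Y)$ whenever $X\preceq Y$.
\end{definition}

Examples are $\det^{1/n}$, $\lambda_{\min}$, and $\Phi_p(X)=(\Tr X^p)^{1/p}$ for real $p\ne0$. For $p<0$ we set $\Phi_p=0$ on singular matrices. Thus $\Phi_1$ is the objective of \cite{Ols}, $1/\Phi_{-1}$ is proportional to the average control energy, and $1/\lambda_{\min}$ is the worst-case control energy.

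Let $J$ be the supremum of $\Phi(W(v))$ over all schedules, and $J_N$ the supremum over those with at most $N$ bursts. Controllability gives $J>0$. For fixed $n$ and $m$, the \emph{gain from fast switching} is
\[ \Gamma_N(\Phi)=\sup_{A,B,T,\alpha}\ \frac{J}{J_N}\ \in[1,\infty]. \]
We will compare it with a quantity that involves no dynamics:
\[ \kappa(\Phi)=\sup\left\{\frac{\Phi(X)}{\Phi(M)}\ :\ M\succ0,\ X\succeq0,\ \Tr(M^{-1}X)\le n\right\}. \]

\subsection{Statement of the main results}

\begin{theorem}\label{thm:clock}
Let $k$ be a positive integer, and put
\[ Q_k=100\max\left\{k^3m(1+\ln n),\ k^2n,\ k^2n\,\frac{\alpha}{T}\right\}. \]
Suppose $T/\delta$ is an integer and $\delta\le\alpha/Q_k$. Then there is a $\delta$-clocked schedule $w$ such that $W(w)\succ0$ and
\begin{equation}\label{eq:main}
\Tr\big(W(w)^{-1}W(v)\big)\le\Big(1+\frac1k\Big)^5n\qquad\text{for every relaxed schedule }v .
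\end{equation}
In particular, some schedule with at most $Q_k+m\le101k^3mn$ bursts satisfies \eqref{eq:main}.
\end{theorem}

For $0<\epsilon\le1$, the choice $k=\lceil10/\epsilon\rceil$ makes the right-hand side at most $(1+\epsilon)n$. To interpret the inequality, let $\xi$ be uniform on the unit sphere. The schedule $v$ reaches the state $W(v)^{1/2}\xi$ with energy at most $1$, and \eqref{eq:main} says that $w$ reaches it with mean energy at most $1+\epsilon$. In the language of Theorem \ref{thm:ols}, it says that $\int_0^\alpha F^*\le(1+\epsilon)\Tr W(w)$ in the coordinates where $W(w)=I$.

\begin{theorem}\label{thm:gain}
Fix $n,m\ge1$ and a criterion $\Phi$.
\begin{enumerate}
\item We have $\Gamma_N(\Phi)\ge\kappa(\Phi)$ for every $N$, and $\Gamma_N(\Phi)\le(1+1/k)^5\kappa(\Phi)$ for $N\ge101k^3mn$. Hence
\[ \lim_{N\to\infty}\Gamma_N(\Phi)=\kappa(\Phi). \]
\item We have $1\le\kappa(\Phi)\le n$, and $\kappa(\Phi)=1$ if and only if $\Phi$ is a multiple of $\det^{1/n}$.
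\item If $\Phi=\lambda_{\min}$, or $\Phi=\Phi_p$ with $p\neq0$, then $\kappa(\Phi)=n$. For these criteria $\Gamma_N(\Phi)=n$ as soon as $N\ge2md^2$, where $d=1+n(n+1)/2$. For the trace, $N\ge m$ suffices.
\item The supremum of $J/J_N$ over instances with $\alpha\le T$ is at least $m/N$. It is infinite if $N<n$ and $\Phi$ vanishes on singular matrices.
\end{enumerate}
\end{theorem}

Consider budgets $\alpha\le T$, so that at most one actuator is active on average. For fixed $\epsilon$, Theorem \ref{thm:clock} approximates the optimal $\det^{1/n}$ within $1+\epsilon$ using $O(n+m\log(2n))$ bursts. By part (4), this is optimal up to the logarithm.

\subsection{An example}\label{sec:ex}
Take $0<r<1$ and
\[ A=\begin{pmatrix}0&-1/r\\ r&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\text{so that}\qquad e^{At}B=\begin{pmatrix}\cos t\\ r\sin t\end{pmatrix}. \]
For $v=\1_E$, write $|E|$ for the measure of $E$ and put $z=\int_Ee^{2\ii t}\,dt$. Then
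\[ \Tr W(v)=\frac{1+r^2}{2}|E|+\frac{1-r^2}{2}\operatorname{Re}z,\qquad \det W(v)=\frac{r^2}{4}\big(|E|^2-|z|^2\big). \]
A schedule with at most $N$ bursts has $|z|\le N$.

First let $T=K\pi$ and $\alpha=\sqrt K$, with $K$ a large integer. The schedule of Theorem \ref{thm:ols} fires briefly at every multiple of $\pi$, and its trace is $(1-o(1))\alpha$. For any fixed $N$, its advantage over $N$ bursts tends to $2/(1+r^2)$, which is close to $n=2$ for small $r$. For the determinant, a single burst is already within a factor $1-\alpha^{-2}$ of the optimum.

Exact optimization of the determinant can nevertheless require many bursts. Let $T=K\pi+\pi/2$ and $\alpha=T-1/2$. An optimal schedule uses the whole budget, so the set $E'=[0,T]\setminus E$ has measure $1/2$, and
\[ |z|\ge\operatorname{Im}z=1-\int_{E'}\sin2t\,dt>0 . \]
The middle expression is minimized only when $E'$ consists, up to a null set, of $K+1$ equal intervals centered at the maxima of $\sin2t$. For that choice $\operatorname{Re}z=0$. The unique optimal schedule therefore has $K+2$ bursts.

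\section{Proof of the main results}\label{sec:proof}

We use \eqref{eq:gram} for any bounded, compactly supported weight $v:\R\to[0,\infty)^m$. A scalar weight is applied to all actuators. Matrix norms are Frobenius norms. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, we put
\[ \sigma=\sum_{j=1}^n\max\{-\operatorname{Re}\lambda_j,0\}. \]

The plan is as follows. Translating a schedule by $s$ conjugates its Gramian by $e^{As}$, and $\Tr(M^{-1}X)$ is unchanged when both matrices are conjugated. We therefore replace a schedule by an average of its translates, which varies slowly. The obstacle is that translation moves the ends of the horizon, where the Gramian may change arbitrarily fast. We control this by upper and lower bounds in which the only term depending on $A$, namely $2\sigma$, cancels.

We start with three propositions whose proofs are in the appendix. The first two are standard facts about Lyapunov equations and lossless systems.

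\begin{proposition}[Lyapunov bound]\label{prop:lyap}
If $L>0$, $\gamma\ge0$ and $G=W(e^{\gamma t}\1_{[0,L]})$, then $\Tr(B^\top G^{-1}B)\ge2\sigma-n\gamma$.
\end{proposition}

Given unit vectors $p_1,\dots,p_n\in\C^m$, put $P_j=p_jp_j^*$. For scalar functions $z_1,\dots,z_n$ on $[0,\infty)$, define the matrix-valued function
\begin{equation}\label{eq:cascade}
\mathcal Z[z_1,\dots,z_n]=\sum_{l=1}^n\ \sum_{j_1<\dots<j_l}(-1)^{l-1}(z_{j_1}*\dots*z_{j_l})\,P_{j_1}\cdots P_{j_l},
\end{equation}
where $*$ denotes convolution.

\begin{proposition}[Lossless cascades]\label{prop:lossless}
Let $\zeta_j(t)=2c_je^{-(c_j+\ii\omega_j)t}$ with $c_j>0$ and $\omega_j\in\R$, and let $Y=\mathcal Z[\zeta_1,\dots,\zeta_n]$. Then
\[ \int_0^\infty\|Y(t)\|^2dt=2\sum_{j=1}^nc_j,\qquad\int_0^\infty t\,\|Y(t)\|^2dt=n . \]
\end{proposition}

The third is a version, for summands of arbitrary rank, of the one-sided rounding theorems in \cite{ALSW,LZ}.

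\begin{proposition}[Rounding]\label{prop:round}
Let $G_c\succeq0$ be finitely many $n\times n$ matrices, and let $y_c\in[0,1]$ satisfy $M=\sum_cy_cG_c\succ0$. For each $\eta\in(0,1)$ there is a set $S$ of indices with
\[ \sum_{c\in S}G_c\succeq(1-\eta)M,\qquad |S|\le\sum_cy_c+n+\frac{2n}{\eta}. \]
\end{proposition}

Our first lemma is the upper bound that matches Proposition \ref{prop:lyap}. As in Hal\'asz's construction (see \cite{Erd}), we cancel the modes one at a time with short filters. We need to allow several inputs and a decaying weight, and to obtain exactly the coefficient $2$ in front of $\sigma$.

\begin{lemma}\label{lem:end}
For $\tau>0$, the matrix $G=W\big(\frac{\tau}{\tau+t}\1_{[0,n\tau]}\big)$ satisfies
\[ \Tr(B^\top G^{-1}B)\le2\sigma+\frac{5n}{\tau}. \]
\end{lemma}

\begin{proof}
Apply the minimum-energy formula to each column of $B$. It shows that any square-integrable $Z:[0,n\tau]\to\C^{m\times m}$ with
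\begin{equation}\label{eq:steer}
\int_0^{n\tau}e^{At}BZ(t)\,dt=B
\end{equation}
satisfies
\begin{equation}\label{eq:energy}
\Tr(B^\top G^{-1}B)\le\int_0^{n\tau}\Big(1+\frac t\tau\Big)\|Z(t)\|^2dt .
\end{equation}

To construct $Z$, choose a complex basis in which $A$ is lower triangular, with diagonal entries $\lambda_j=-a_j+\ii\nu_j$. Equation \eqref{eq:steer} does not depend on the basis. Put $a_j^+=\max\{a_j,0\}$. We claim that there is $c_j\in(0,a_j^++2/\tau]$ with
\[ 2c_j\int_0^\tau e^{-(c_j+a_j)t}\Big(1-\frac t\tau\Big)dt=1 . \]
The left-hand side is continuous in $c_j$ and vanishes at $0$. At $c_j=a_j^++2/\tau$, writing $\theta=c_j+a_j^+$, it is at least
\[ 2c_j\int_0^\infty e^{-\theta t}\Big(1-\frac t\tau\Big)dt=\frac{2c_j\theta-2c_j/\tau}{\theta^2}\ge1, \]
because $2c_j\theta-\theta^2=2\theta/\tau\ge2c_j/\tau$. This proves the claim. Consequently,
\[ z_j(t)=2c_je^{-(c_j+\ii\nu_j)t}\Big(1-\frac t\tau\Big)\1_{[0,\tau]}(t)\qquad\text{satisfies}\qquad\int e^{\lambda_jt}z_j(t)\,dt=1 . \]

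Set $B_0=B$. Given $B_{j-1}$, let $r_j$ be its $j$th row, choose a unit vector $p_j$ with $r_jP_j=r_j$, and put
\[ B_j=B_{j-1}-\int e^{At}B_{j-1}P_j\,z_j(t)\,dt . \]
Suppose the first $j-1$ rows of $B_{j-1}$ vanish. Then so do those of $e^{At}B_{j-1}$, whose $j$th row is $e^{\lambda_jt}r_j$. Hence the first $j$ rows of $B_j$ vanish, and by induction $B_n=0$. Expanding the recursion, this is precisely \eqref{eq:steer} for $Z=\mathcal Z[z_1,\dots,z_n]$, which is supported in $[0,n\tau]$.

To estimate $Z$, recall that $\max\{1-|t|/\tau,0\}$ is the characteristic function of a probability density, the Fej\'er kernel. Draw $\xi_1,\dots,\xi_n$ independently from this density, and let $\zeta_j$ and $Y$ be as in Proposition \ref{prop:lossless} with $\omega_j=\nu_j+\xi_j$. Then $\mathbb E\zeta_j(t)=z_j(t)$ for $t\ge0$. Each index occurs at most once in each term of \eqref{eq:cascade}, so independence gives $\mathbb EY(t)=Z(t)$. By Jensen's inequality and Proposition \ref{prop:lossless}, the right-hand side of \eqref{eq:energy} is at most
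\[ 2\sum_jc_j+\frac n\tau\le2\sigma+\frac{5n}{\tau}.\qedhere \]
\end{proof}

Subtracting the two bounds gives an estimate whose right-hand side does not involve $A$.

\begin{lemma}\label{lem:couple}
Let $L\ge n\tau$, and let $q:[0,L]\to[0,1]^m$ be measurable with $q_i(t)\ge\tau/(\tau+t)$ on $[0,n\tau]$ for all $i$. Let $M=W(q)$ and $U=W(q\1_C)$, where $C\subset[\tau,L]$ is an interval. Then
\[ \Tr(B^\top M^{-1}UM^{-1}B)\le\frac{12n}{\tau}. \]
\end{lemma}

\begin{proof}
We have $0\preceq U\preceq M$. Applying the inequality $x\le2(1-(1+x)^{-1})$, valid on $[0,1]$, to $M^{-1/2}UM^{-1/2}$ gives
\[ M^{-1}UM^{-1}\preceq2\big(M^{-1}-(M+U)^{-1}\big). \]
By Lemma \ref{lem:end}, $\Tr(B^\top M^{-1}B)\le2\sigma+5n/\tau$. The matrix $M+U$ is the Gramian of a weight that is at most $1$ before time $\tau$ and at most $2$ afterwards, hence at most $2^{t/\tau}$. Proposition \ref{prop:lyap} therefore gives $\Tr(B^\top(M+U)^{-1}B)\ge2\sigma-(n\ln2)/\tau$. Finally, $2(5+\ln2)<12$.
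\end{proof}

We can now carry out the averaging.

\begin{lemma}\label{lem:smooth}
Let $k$ and $\delta$ be as in Theorem \ref{thm:clock}. For each relaxed schedule $v$ there is a $\delta$-clocked relaxed schedule $y$ with $W(y)\succ0$ and
\[ \Tr\big(W(y)^{-1}W(v)\big)\le\Big(1+\frac1k\Big)^3n . \]
\end{lemma}

\begin{proof}
Put $h=k\delta$ and $\tau=24kh$. Since $\delta\le T/(100k^2n)$, we have $(n+2)\tau\le T$. Define a nonincreasing function on $\R$ by
\[ \rho(t)=\begin{cases}1,&t\le2\tau,\\ 2\tau/t,&2\tau<t\le(n+1)\tau,\\ 0,&t>(n+1)\tau.\end{cases} \]
Extend $v$ by zero to $\R$, and let
\[ \tilde v_i(t)=\max\{v_i(t),\rho(t),\rho(T-t)\},\qquad q(t)=\frac1h\int_0^h\tilde v(t-s)\,ds . \]
Since $\int_{-h}^\infty\rho\le h+2\tau(1+\ln n)\le49k^2\delta(1+\ln n)$, the assumption on $\delta$ gives
\begin{equation}\label{eq:mass}
\sum_i\int_{-h}^{T+h}\tilde v_i(t)\,dt\le\alpha+98mk^2\delta(1+\ln n)\le\Big(1+\frac1k\Big)\alpha .
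\end{equation}
Let $C=[2\tau,T-\tau]$. Outside $C$, all entries of $q$, and of $\tilde v(\cdot-s)$ for $s\in[0,h]$, equal $1$. For $t_0\in[0,h]$ and $t_1\in[T,T+h]$, put
\[ M(t_0,t_1)=W(q\1_{[t_0,t_1]}),\qquad U=W(q\1_C),\qquad\phi(t_0,t_1)=\Tr\big(M(t_0,t_1)^{-1}U\big). \]

We first show that $\phi$ is nearly constant. Write $M=M(t_0,t_1)$ and $B(t)=e^{At}B$. Because $q$ equals $1$ near both endpoints,
\[ \frac{\partial\phi}{\partial t_0}=\Tr\big(B(t_0)^\top M^{-1}UM^{-1}B(t_0)\big),\qquad
-\frac{\partial\phi}{\partial t_1}=\Tr\big(B(t_1)^\top M^{-1}UM^{-1}B(t_1)\big). \]
The monotonicity of $\rho$ gives $q_i(t)\ge\max\{\rho(t),\rho(T+h-t)\}$. Hence, for $0\le t\le n\tau$, both $q_i(t_0+t)$ and $q_i(t_1-t)$ are at least $\rho(\tau+t)\ge\tau/(\tau+t)$. Moreover, $t_1-t_0\ge n\tau$, and $C$ is at distance at least $\tau$ from $t_0$ and from $t_1$. Thus Lemma \ref{lem:couple} applies to the controllable pair $(A,B(t_0))$ with weight $q(t_0+\cdot)$, and to the controllable pair $(-A,B(t_1))$ with weight $q(t_1-\cdot)$. Both displayed quantities are at most $12n/\tau$, so
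\begin{equation}\label{eq:osc}
\phi(h,T)-\phi(0,T+h)\le\frac{24nh}{\tau}=\frac nk .
\end{equation}

We next choose a translate. For $s\in[0,h]$, let $M_s=M(s,T+s)$ and $V_s=W(\tilde v(\cdot-s)\1_C)$. The average of $V_s$ over $s\in[0,h]$ is $U$. Since $q$ and $\tilde v(\cdot-s)$ agree outside $C$,
\[ e^{As}W(v)e^{A^\top s}\preceq W\big(\tilde v(\cdot-s)\1_{[s,T+s]}\big)=M_s+V_s-U . \]
Also $M(h,T)\preceq M_s\preceq M(0,T+h)$. Therefore
\[ \Tr\big(M_s^{-1}e^{As}W(v)e^{A^\top s}\big)\le n+\Tr\big(M(h,T)^{-1}V_s\big)-\phi(0,T+h). \]
By \eqref{eq:osc}, the average of the right-hand side is at most $n+n/k$. Fix an $s$ at which it is at most $n+n/k$. The weight $q^s=q(\cdot+s)\1_{[0,T]}$ has Gramian $e^{-As}M_se^{-A^\top s}\succ0$, so
\begin{equation}\label{eq:shift}
\Tr\big(W(q^s)^{-1}W(v)\big)\le\Big(1+\frac1k\Big)n .
\end{equation}

Finally, we pass to the clock. On $[j\delta,(j+1)\delta)\subset[0,T]$, let $\bar y$ equal the mean of $\tilde v$ over
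\[ I_j=[\,j\delta+s-h,\ (j+1)\delta+s\,]. \]
Then $\bar y$ takes values in $[0,1]^m$. The interval $I_j$ has length $(k+1)\delta$ and contains the window of length $k\delta$ that defines $q^s(t)$ for each $t\in[j\delta,(j+1)\delta)$. Hence $q^s\le(1+1/k)\bar y$. The intervals $I_j$ lie in $[-h,T+h]$ and cover almost every point at most $k+1$ times, so $\sum_i\int\bar y_i\le(1+1/k)\alpha$ by \eqref{eq:mass}. Thus $y=\bar y/(1+1/k)$ is a $\delta$-clocked relaxed schedule with $W(q^s)\preceq(1+1/k)^2W(y)$. The lemma follows from \eqref{eq:shift}.
\end{proof}

It remains to make $y$ independent of $v$, and binary.

\begin{proof}[Proof of Theorem \ref{thm:clock}]
Let $\mathcal X$ be the set of Gramians of relaxed schedules. It is convex, and it is compact because the relaxed schedules form a weakly compact subset of $L^2$. Let $\mathcal M$ be the convex set of positive definite Gramians of $\delta$-clocked relaxed schedules. The function $\Tr(M^{-1}X)$ is continuous, convex in $M\in\mathcal M$, and linear in $X$ on the compact set $\mathcal X$. Under these hypotheses the minimax theorem \cite{Sion} allows us to exchange infimum and supremum, and Lemma \ref{lem:smooth} gives
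\[ \inf_{M\in\mathcal M}\max_{X\in\mathcal X}\Tr(M^{-1}X)=\sup_{X\in\mathcal X}\inf_{M\in\mathcal M}\Tr(M^{-1}X)\le\Big(1+\frac1k\Big)^3n . \]
Since $\mathcal X$ contains a positive definite matrix, $M^{-1}$ is bounded along a minimizing sequence. The clocked relaxed schedules form a compact polytope, so the infimum on the left is attained, say at $M=W(y)$.

Call a pair consisting of an actuator and a clock interval a \emph{slot}. Write $M=\sum_cy_cG_c$, where $G_c$ is the Gramian of slot $c$, $y_c\in[0,1]$ and $\sum_cy_c\le\alpha/\delta$. Apply Proposition \ref{prop:round} to the weights $ky_c/(k+1)$ with $\eta=1/(k+1)$. We obtain a set $S$ of slots with
\[ \sum_{c\in S}G_c\succeq\Big(1+\frac1k\Big)^{-2}M,\qquad|S|\le\frac{k}{k+1}\,\frac\alpha\delta+n(2k+3)\le\frac\alpha\delta . \]
The last step uses $\alpha/\delta\ge100k^2n\ge n(k+1)(2k+3)$. Turning on exactly the slots in $S$ gives a schedule $w$ that satisfies \eqref{eq:main}.

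This schedule has at most $\alpha/\delta$ bursts. For $\delta=T/\lceil TQ_k/\alpha\rceil$, we have $\alpha/\delta\le Q_k+\alpha/T\le Q_k+m$. Finally, $Q_k\le100k^3mn$ because $1+\ln n\le n$ and $\alpha\le mT$.
\end{proof}

One more lemma is needed for the exact equalities in Theorem \ref{thm:gain}(3). It combines the shift argument of \cite{BE} with the map that rearranges a set into an interval.

\begin{lemma}\label{lem:window}
Let $g(t)=e^{At}b$ with $b\ne0$, and let $v:[0,T]\to[0,1]$ have integral $\beta>0$. Put $G_a=\int_a^{a+\beta}gg^\top dt$. Then $\int_0^Tv\,gg^\top dt\preceq n\bar G$ for some $\bar G$ in the convex hull of $\{G_a:0\le a\le T-\beta\}$.
\end{lemma}

\begin{proof}
Let $\ell(s)=g(s)^\top G_0^+g(s)$, where $G_0^+$ is the pseudoinverse. For $s\in[0,\beta]$, the vector $g(s)$ lies in the range of $G_0$, so $g(s)g(s)^\top\preceq\ell(s)G_0$. Put $s(t)=\int_0^tv$. Then $t-s(t)\in[0,T-\beta]$, and conjugation by $e^{A(t-s(t))}$ gives
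\[ g(t)g(t)^\top\preceq\ell(s(t))\,G_{t-s(t)} . \]
Multiply by $v(t)=s'(t)$ and integrate. The weights on the right have total mass $\int_0^\beta\ell(s)\,ds=\operatorname{rank}G_0\in[1,n]$. After normalization we obtain an average of a compact family of matrices, which lies in its convex hull.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
\emph{Part (1).} The upper bound follows from Theorem \ref{thm:clock}, by taking $M=W(w)$ and $X=(1+1/k)^{-5}W(v)$ in the definition of $\kappa$.

For the lower bound, homogeneity lets us consider only pairs with $\Tr(M^{-1}X)=n$. Write $M=RR^\top$ and $X=R\diag(x_1,\dots,x_n)R^\top$, where $x_j\ge0$ and $\sum_jx_j=n$. The orthogonal map that sends $e_j$ to $e_{j+1}$ for $j<n$, and $e_n$ to $(-1)^{n-1}e_1$, has determinant $1$. It therefore equals $e^{A_0}$ for a real skew-symmetric $A_0$. Let $A=RA_0R^{-1}$, let every column of $B$ equal $b=\sqrt n\,Re_1$, and put $g(t)=e^{At}b$. Then $g(j-1)=\sqrt n\,Re_j$ for $1\le j\le n$, the function $gg^\top$ is $n$-periodic, and
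\[ \int_0^ngg^\top dt=nR\int_0^1e^{A_0t}\Big(\sum_je_je_j^\top\Big)e^{A_0^\top t}dt\,R^\top=nM . \]
In particular, the system is controllable.

Take $T=nK$ and $\alpha=\sqrt K$, with $K$ an integer. In each of the $K$ periods, and for each $j$, turn on the first actuator at offset $j-1$ for a time $x_j/(n\sqrt K)$. This defines a schedule $v$, and $W(v)/\alpha\to X$ as $K\to\infty$. On the other hand, a burst of length $l$ lies in an interval consisting of $\lceil l/n\rceil$ periods, so its Gramian is at most $(l+n)M$. Hence $J_N\le(\alpha+nN)\Phi(M)$. Letting $K\to\infty$ gives $\Gamma_N(\Phi)\ge\Phi(X)/\Phi(M)$.

\emph{Part (2).} Taking $X=M$ gives $\kappa\ge1$. Since $\Tr(M^{-1}X)\le n$ implies $X\preceq nM$, we have $\kappa\le n$. The arithmetic--geometric mean inequality for the eigenvalues of $M^{-1}X$ gives $\kappa(\det^{1/n})=1$.

Conversely, suppose $\kappa(\Phi)=1$. By homogeneity, $\Phi(X)/\Phi(M)\le\Tr(M^{-1}X)/n$ for all $M,X\succ0$. Apply this, in both directions, to consecutive terms of $I,X^{1/l},X^{2/l},\dots,X$. Multiplying the inequalities gives
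\[ \Big(\frac1n\Tr X^{-1/l}\Big)^{-l}\le\frac{\Phi(X)}{\Phi(I)}\le\Big(\frac1n\Tr X^{1/l}\Big)^{l}. \]
Both bounds tend to $(\det X)^{1/n}$ as $l\to\infty$. Continuity extends the identity to singular $X$.

\emph{Part (3).} For $\Phi_p$ with $p>0$, take $M=\diag(1,1/r,\dots,1/r)$ and $X=\diag(n,0,\dots,0)$. For $p<0$ and for $\lambda_{\min}$, take
\[ M=\diag(1,r^2,\dots,r^2),\qquad X=\diag\big(n-(n-1)/r,\ r,\dots,r\big). \]
In each case $\Tr(M^{-1}X)=n$ and $\Phi(X)/\Phi(M)\to n$ as $r\to\infty$. Thus $\kappa=n$, and $\Gamma_N\ge n$ by part (1).

For the reverse inequality, apply Lemma \ref{lem:window} to each actuator that contributes to the Gramian of a given schedule. Some $G_a$ has trace at least $\Tr\bar G$. So one burst per actuator retains at least $1/n$ of the trace, with no increase in actuation time.

For the other criteria, we realize $\bar G$ exactly. By Carath\'eodory's theorem, $\bar G$ is a convex combination of at most $d$ matrices $G_a$. It is therefore the Gramian of a step function with values in $[0,1]$, with integral $\beta$, and with fewer than $2d$ nonzero steps. We use a theorem of Stromquist and Woodall \cite{SW}: given $d$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $d$ subintervals has measure $\theta$ under all of them. Apply it on each step, with $\theta$ the height of the step, to the measures $dt$ and $(x^\top g(t))^2dt$ for $x=e_j$ and $x=e_j+e_l$, $j<l$. (Zero measures are discarded and the others are normalized.) By polarization, this preserves both the Gramian and the actuation time. We obtain a schedule with at most $2md^2$ bursts whose Gramian is at least $1/n$ times the original one.

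\emph{Part (4).} Let $A$ be Hurwitz, let $(A,b)$ be controllable, and let every column of $B$ equal $b$. Put $g(t)=e^{At}b$ and $G=\int_0^\infty gg^\top dt$. With $\alpha=T$, we may run all actuators on $[0,T/m]$, and the resulting Gramian tends to $mG$ as $T\to\infty$. A schedule with at most $N$ bursts has Gramian at most $NG$. This gives the bound $m/N$.

For the last claim, fix any controllable pair, take $T=1$, and let $\alpha\to0$. Run all actuators during the first fraction $\alpha/m$ of each of $l$ equal subintervals. Letting $l\to\infty$ shows that $J/\alpha\ge\Phi(W(\1_{[0,1]}))/m>0$. If $v$ has at most $N<n$ bursts, then $W(v)/\alpha$ is bounded and within $O(\alpha)$ of a positive semidefinite matrix of rank at most $N$, uniformly in $v$. Since $\Phi$ is continuous and vanishes on such matrices, $J_N/\alpha\to0$.
\end{proof}

\begin{remark}
We do not claim that the powers of $k$ in Theorem \ref{thm:clock} are optimal. We also leave open whether, for fixed $k$, a number of bursts linear in $m+n$ suffices for every budget.
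\end{remark}

\begin{thebibliography}{99}

\bibitem{ALSW} Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.} 186, 2021.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{BE} P. Borwein and T. Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.} 134, 2006.

\bibitem{DOM} O. Dalin, A. Ovseevich and M. Margaliot. An application of the mean motion problem to time-optimal control. arXiv:2502.13523, 2025.

\bibitem{Erd} T. Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem{IK} T. Ikeda and K. Kashima. Sparsity-constrained controllability maximization with application to time-varying control node selection. \emph{IEEE Control Syst. Lett.} 2, 2018.

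\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.

\bibitem{LZ} L. C. Lau and H. Zhou. A spectral approach to network design. arXiv:2003.07810, 2020.

\bibitem{Ols} A. Olshevsky. On a relaxation of time-varying actuator placement. arXiv:1912.09454, 2019.

\bibitem{Puk} F. Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{SBD} S. Sager, H. G. Bock and M. Diehl. The integer approximation error in mixed-integer optimal control. \emph{Math. Program.} 133, 2012.

\bibitem{SOJ} M. Siami, A. Olshevsky and A. Jadbabaie. Deterministic and randomized actuator scheduling with guaranteed performance bounds. \emph{IEEE Trans. Automat. Control} 66, 2021.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.

\bibitem{SW} W. Stromquist and D. R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.} 108, 1985.

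\bibitem{ZRS} C. Zeile, N. Robuschi and S. Sager. Mixed-integer optimal control under minimum dwell time constraints. \emph{Math. Program.} 188, 2021.

\end{thebibliography}

\section{Appendix}

Here we prove the three propositions stated at the start of Section \ref{sec:proof}.

\begin{proof}[Proof of Proposition \ref{prop:lyap}]
Differentiating the integrand that defines $G$ gives
\[ AG+GA^\top+\gamma G+BB^\top=e^{\gamma L}e^{AL}BB^\top e^{A^\top L}\succeq0 . \]
Both sides of the claimed inequality are invariant under changes of state coordinates, so we may assume $G=I$. Let the columns of $V$ be an orthonormal basis of the stable invariant subspace of $A$. Then $\Tr(V^\top AV)=-\sigma$, and
\[ \Tr(BB^\top)\ge\Tr(V^\top BB^\top V)\ge-2\Tr(V^\top AV)-\gamma\Tr(V^\top V)\ge2\sigma-n\gamma.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lossless}]
Let $H$ be the $m\times n$ matrix with columns $h_j=\sqrt{2c_j}\,p_j$. Let $\Lambda$ be upper triangular, with $\Lambda_{jj}=-c_j-\ii\omega_j$ and $\Lambda_{jl}=-h_j^*h_l$ for $j<l$. By variation of constants, $(e^{\Lambda t})_{jl}$ is the sum, over all chains $j=j_1<\dots<j_r=l$, of $\Lambda_{j_1j_2}\cdots\Lambda_{j_{r-1}j_r}$ times the convolution of the functions $e^{\Lambda_{j_1j_1}t},\dots,e^{\Lambda_{j_rj_r}t}$. Comparison with \eqref{eq:cascade} shows that $Y(t)=He^{\Lambda t}H^*$.

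The matrix $\Lambda$ is Hurwitz and $\Lambda+\Lambda^*=-H^*H$. Consequently,
\[ \frac{d}{dt}\|e^{\Lambda t}H^*\|^2=-\|Y(t)\|^2,\qquad\frac{d}{dt}\|e^{\Lambda t}\|^2=-\|e^{\Lambda t}H^*\|^2 . \]
The first identity gives $\int_s^\infty\|Y\|^2dt=\|e^{\Lambda s}H^*\|^2$, which equals $2\sum_jc_j$ at $s=0$. Integrating over $s\ge0$ and using the second identity gives $\int_0^\infty t\|Y\|^2dt=\|I_n\|^2=n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
We use the barrier function of \cite{BSS} in an exchange argument like those of \cite{ALSW,LZ}. After a congruence, assume $M=I$. Write $Z_S=\sum_{c\in S}G_c$, and call $S$ admissible if $Z_S\succ(1-\eta)I$. The set of all indices is admissible. Choose an admissible $S$ that minimizes
\[ |S|+2\Tr\big((Z_S-(1-\eta)I)^{-1}\big). \]
Put $D=(Z_S-(1-\eta)I)^{-1}$, $H_c=D^{1/2}G_cD^{1/2}$ and $t_c=\Tr H_c$.

If $c\notin S$, then $(I+H_c)^{-1}\preceq I-H_c/(1+t_c)$. So adding $c$ lowers $\Tr D$ by at least $\Tr(D^2G_c)/(1+t_c)$, and minimality gives
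\[ 2\Tr(D^2G_c)\le1+t_c\qquad(c\notin S). \]
If $c\in S$ and $t_c<1$, then $S\setminus\{c\}$ is admissible and $(I-H_c)^{-1}\preceq I+H_c/(1-t_c)$. So removing $c$ raises $\Tr D$ by at most $\Tr(D^2G_c)/(1-t_c)$, and minimality gives
\[ 2\Tr(D^2G_c)\ge1-t_c\qquad(c\in S). \]
This also holds, trivially, when $t_c\ge1$.

Since $Z_S-I=\sum_{c\in S}(1-y_c)G_c-\sum_{c\notin S}y_cG_c$, these inequalities yield
\begin{align*}
2\Tr\big(D^2(Z_S-I)\big)&\ge\sum_{c\in S}(1-y_c)(1-t_c)-\sum_{c\notin S}y_c(1+t_c)\\
&\ge|S|-\sum_cy_c-\Tr(DZ_S)-\Tr D .
\end{align*}
Substituting $Z_S=D^{-1}+(1-\eta)I$, and using $4x-2\eta x^2\le2/\eta$ for real $x$, we conclude that
\[ |S|-\sum_cy_c\le n+\Tr(4D-2\eta D^2)\le n+\frac{2n}{\eta}.\qedhere \]
\end{proof}

\end{document}
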